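# The diffusion coefficient of randomly pruned neuronal networks with gap-junction couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study FitzHugh–Nagumo neurons on a lattice of dimension $m=2$ or $3$. Any two neurons at most $Q$ mesh sizes apart are joined by a bidirectional gap junction, independently and with the same probability, so that a neuron has on average $\lambda$ junctions. We send the number of neurons to infinity and then compute the diffusion coefficient of the continuum limit, with a relative error that vanishes when $Q\to\infty$ and $(\lambda-1)Q^{m-1}\to\infty$. A Taylor expansion predicts a conductivity proportional to the number of junctions. The true conductivity is instead proportional to the number of independent loops per vertex in an Erdős–Rényi graph of mean degree $\lambda$. In particular, it obeys de Gennes' cubic law, with an explicit constant, throughout the range $Q^{1-m}\ll\lambda-1\ll1$. For cubic neighbourhoods, a theorem of Frei and Perkins shows that the lower end of this range is optimal.

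## 1 Introduction

A continuous model can replace a large network of neurons only if its coefficients can be computed from the wiring. For electrical synapses on a regular lattice, Canuto and Cattani [5] obtained them by a Taylor expansion, allowing each neuron to interact over many mesh sizes. Their paper ends with a simulation in which some connections are removed at random. The excitation slows down, but no continuous model is derived for this case.

If a neuron is coupled to only a few of the many neurons within its reach, the potential is not smooth on the scale of a connection, and a Taylor expansion does not apply. For bidirectional junctions, homogenization theory still provides a diffusion equation [6, 8]. Its coefficient, however, is defined by a variational problem, that of the conductivity of bond percolation, for which no explicit solution is known.

We solve this problem asymptotically for interactions of large range $Q$, in dimension $m=2,3$. Let $\lambda>1$ be the mean number of junctions per neuron, and let $s^2$ be the variance of one coordinate of a connection. Define $\theta\in(0,1)$ and $\beta$ by
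$$1-\theta=e^{-\lambda\theta},\qquad \beta=\tfrac{\lambda}{2}\theta(2-\theta)-\theta .\tag{1.1}$$
In a large Erdős–Rényi graph of mean degree $\lambda$, these are the density of the giant component and the number of independent loops per vertex. We prove that the conductivity $\sigma_G$ of the lattice network satisfies
$$\sigma_G\sim s^2\beta\qquad\text{whenever } Q\to\infty \text{ and } (\lambda-1)Q^{m-1}\to\infty .\tag{1.2}$$
A Taylor expansion would give $s^2\lambda/2$. When also $\lambda\to1$, (1.2) becomes $\sigma_G\sim\frac23s^2(\lambda-1)^3$.

Formula (1.2) agrees with several heuristic predictions. Flory [9] related the modulus of a polymer network to its number of independent loops, de Gennes [12] predicted the mean-field conductivity exponent 3, and effective medium theory [16] gives the approximation $\beta\approx\lambda/2-1$ for large $\lambda$. On the rigorous side, Grimmett and Kesten [13] related resistances in random subgraphs of the complete graph to branching processes, and Gu, Hutchcroft and Li [14] have recently studied near-critical diffusivity in high dimensions.

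In dimensions two and three, mean-field behaviour is not expected to persist up to the critical point, and the closest results concern the existence of an infinite cluster. Penrose [19] showed that the critical value of $\lambda$ tends to 1. For cubic neighbourhoods, Frei and Perkins [11] showed that it is at least $1+cQ^{1-m}$, and Hong [15] that it is at most $1+CQ^{1-m}$. The first bound shows that the condition in (1.2) is optimal. The second is recovered here by a different argument.

The paper is organized as follows. Sections 2 and 3 set up the model. Section 4 compares the current-carrying part of the network with a tree, on which $\beta$ appears through a trace identity. Conductivity is not a local quantity, so this comparison does not suffice. Section 5 supplies the missing step: a potential of small energy is, at most of the relevant neurons, close to a function of position. Formula (1.2) is proved in Section 6 and applied to the neuronal dynamics in Section 7.

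## 2 The model of a single neuron

As in [5], a neuron has a potential $v$ and a recovery variable $r$, which obey
$$\dot v=f(v,r):=-v(a-v)(1-v)-r,\qquad \dot r=g(v,r):=bv-cr,$$
with $a,b,c>0$. For large $M$, the rectangle $\{|v|\le M,\ |r|\le bM/c\}$ is invariant. By the maximum principle, it remains so under diffusive coupling. These equations are not needed again until Section 7, and their letters are reused in between.

## 3 Diffusive coupling within a pruned network

Let $m\in\{2,3\}$, let $Q$ be a positive integer, and set
$$\mathcal Q=\{q\in\mathbb Z^m:0<\|q\|\le Q\},\qquad V=|\mathcal Q|,\qquad s^2=V^{-1}\sum_{q\in\mathcal Q}q_1^2 .$$
The norm is either the Euclidean or the maximum norm. The graph $G$ on $\mathbb Z^m$ contains each pair $\{x,x+q\}$, $q\in\mathcal Q$, independently with probability $p$, and $\lambda=pV$. We write $\theta_G$ for the density of its infinite cluster.

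All paths are self-avoiding. The graph distance is $\operatorname{dist}$, and $\mathcal B(x,n)$ and $\mathcal B(e,n)$ are the balls around a vertex and an edge. For a stationary family of quantities indexed by vertices, edges or paths, $\langle\sum F\rangle$ is the expected sum per lattice site. Stationarity under a sublattice suffices.

A potential $h$ is *admissible* if $h(x)-x_1$ is a bounded stationary function of the graph. The effective conductivity is
$$\sigma_G=\inf_{h\text{ admissible}}\mathcal E_G(h),\qquad \mathcal E_G(h)=\Big\langle\sum_{e\in G}(\nabla_eh)^2\Big\rangle .\tag{3.1}$$

Until Theorem 6.3, we work along a sequence for which $Q\to\infty$, $\lambda=1+\varepsilon$ has a finite limit, and $\varepsilon Q^{m-1}\to\infty$. There it is convenient to redefine $\lambda$ by $p=1-e^{-\lambda/V}$, which changes it by $O(Q^{-m})=o(\varepsilon)$. The relevant scales are
$$\ell=\lceil1/\varepsilon\rceil,\qquad \xi=Q\sqrt\ell,\qquad \eta=\ell^3\xi^{-m},\qquad n_*=\ell\sqrt{\log(1/\eta)} .$$
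Our assumptions imply $\eta\to0$. From (1.1) we have $\beta'=\theta^2/2$, and $\theta\sim2\varepsilon$ as $\varepsilon\to0$. Hence
$$\theta\simeq\ell^{-1},\qquad \beta\simeq\ell^{-3},\qquad s^2\beta\simeq\xi^2\ell^{-4}.$$

The symbols $\lesssim$ and $\simeq$ denote bounds up to constants, and integer parts are omitted. Statements are understood to hold for all sufficiently late terms of the sequence. We write $o_k(1)$ for a quantity whose upper limit along the sequence, in absolute value, tends to 0 as $k\to\infty$. We write $\tilde\eta$ for any quantity bounded by $\eta^{1-o(1)}$.

## 4 Local structure of the network

### 4.1 Paths

Let $D_j$ be the law of $j$ steps of the random walk with uniform steps in $\mathcal Q$. The mean number of paths of length $j$ from $x$ to $y$ in $G$ is at most $\lambda^jD_j(y-x)$. The standard bound $\max D_j\lesssim Q^{-m}j^{-m/2}$ holds uniformly in $Q$. Since $m\le3$, it gives
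$$\lambda^{Cn}\sum_{0\le i,j\le n,\ i+j\ge1}\max D_{i+j}\le\tilde\eta/\ell\qquad(n\le 2n_*).\tag{4.1}$$

Let $\theta_n$ be the probability that a Poisson$(\lambda)$ branching process reaches generation $n$. Conditioned on extinction, this process has mean offspring $\lambda(1-\theta)\le1-c/\ell$. A subcritical Poisson process survives $\ell$ generations with probability $\lesssim 1/\ell$. Therefore
$$\theta\le\theta_n\le(1+Ce^{-cn/\ell})\,\theta\qquad(n\ge\ell).\tag{4.2}$$

An *arm* of $x$ is a path in $G$ starting at $x$. Let $S_n$ be the set of vertices with an arm of length $n$, and let $S_*=S_{n_*}$.

**Proposition 4.1.** *Let $n=k\ell$, with $4\ell\le n\le n_*$.*

1. *$\mathbb P(x\in S_j)\le\theta_j$ for every $j$.*
2. *If $|U|\gtrsim Q^m$, then $\operatorname{Var}|S_n\cap U|\le\tilde\eta\,(\theta|U|)^2$.*
3. *In $G$ restricted to any fixed set of sites, the probability that some vertex is at distance $n$ from $x$ while $|\mathcal B(x,n)|<\sqrt k\,\ell^2$ is $\lesssim\theta/\sqrt k$.*

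*Proof.* (1) We use McDiarmid's argument [18]. Consider the tree of all possible paths of length $j$ from $x$. One lattice edge at a time, replace its indicator by independent copies, one for each occurrence in this tree. A path uses an edge at most once, so this cannot decrease the probability that some path is present. The final model is dominated by the branching process.

(2) Let $x\ne y$. By the BK inequality [4], the covariance of $\{x\in S_n\}$ and $\{y\in S_n\}$ is at most the probability that $x$ and $y$ have intersecting arms of length $n$. Follow the arm of $y$ until it first meets that of $x$, say after $j$ steps and at the $i$-th vertex.

If $i\le n/2$, there is a path of length $i+j$ from $x$ to $y$, with an edge-disjoint arm of length $n/2$ at its $i$-th vertex. By (4.1), this has probability at most $\tilde\eta\ell^{-2}$. If $i>n/2$, there is a path from $x$ to $y$ with length in $(n/2,2n]$, which has probability at most $\eta^{-o(1)}\ell\xi^{-m}=\tilde\eta\ell^{-2}$. The terms $x=y$ are negligible because $\ell Q^{-m}\le\eta$.

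(3) We argue as in [17]. Some sphere of radius in $[n/4,n/2]$ has at most $4\ell/\sqrt k$ vertices. Explore up to the first such sphere. It is nonempty with probability at most $\theta_{n/4}$, and one of its vertices must then have an arm of length $n/2$ made of unexplored edges. The probability is thus at most $\theta_{n/4}(4\ell/\sqrt k)\theta_{n/2}$. ∎

### 4.2 The core

The *core* $K$ consists of the edges $e=\{x,y\}$ of $G$ for which $x$ and $y$ have vertex-disjoint arms reaching distance $n_*$ from $e$. It contains every doubly infinite path. By the BK inequality,
$$\mathbb P(e\in K)\le p\,\theta_{n_*}^2\sim p\,\theta^2.\tag{4.3}$$

We use the usual coupling with branching random walks (see, e.g., [11]). Start independent walks at $\nu\in\{1,2,4\}$ distinct sites $x^1,\dots,x^\nu$, the roots. Each particle has Poisson$(\lambda)$ children, with independent uniform displacements in $\mathcal Q$.

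List the particles in breadth-first order. A particle is *live* if it is a root, or if its parent is live and no earlier live particle occupies its site. When a live particle at $x$ is processed, each pair $\{x,y\}$ not yet examined is declared an edge if and only if that particle has a child at $y$. This constructs the clusters of the roots in $G$. The live particles of generation $j$ occupy exactly the vertices at distance $j$ from the set of roots.

If $\nu\ge2$, we condition on the presence of $e=\{x^1,x^2\}$ by adding this edge. If $\nu=4$, we do the same for $e'=\{x^3,x^4\}$.

Let $\Sigma$ be the event that all $\nu$ walks survive, and let $\tau$ be the forest of particles with infinitely many descendants. Let $\tau_e$ consist of $e$ and the two trees of $\tau$ at its ends. Since $\theta\simeq1/\ell$,
$$\mathbb E\big[\#\{\text{particles of generation }j\text{ at }y\}\mid\Sigma\big]\lesssim\ell\lambda^j\sum_iD_j(y-x^i).\tag{4.4}$$

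**Proposition 4.2.** *Fix $k$ and let $n=k\ell$. Given $\Sigma$, the following hold with probability $1-o(1)$, uniformly in the roots. Every particle of $\tau$ of generation at most $n$ lies on a live line of descent reaching generation $2n_*$. If $\nu\ge2$, then $K\cap\mathcal B(e,n)$ consists of the first $n$ generations of $\tau_e$, and likewise for $e'$ if $\nu=4$.*

*Proof.* Consider the ancestral lines of the particles of generation $2n_*$. Call such a line *spoiled* if two distinct particles $u,u'$ of generation at most $2n_*$ share a site, and one of the following holds:

- (a) $u$ is on the line;
- (b) their generations differ by at most one, and the genealogical path between them meets the line.

For particles with different roots, the genealogical path means the union of their two ancestral lines.

We count spoiled lines. A given finite genealogy with $j$ edges has mean number of embeddings $\lambda^j$. Conditioning on $\Sigma$ costs a factor $1/\theta$ for each walk involved.

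Suppose first that $u,u'$ descend from the root of the line. They leave it at generations $i,i'$, along edge-disjoint branches of lengths $j,j'$. They share a site with probability $D_{|i-i'|+j+j'}(0)$. In case (a) we have $j=0$, and in case (b) the other indices leave three values for $j$. By (4.1), the contribution is at most $\theta^{-1}n_*\tilde\eta/\ell=\tilde\eta\ell$.

Suppose next that $u'$ has another root and belongs to generation $j'$. The probability of a common site is at most $\max D_{i+j+j'}$, where $i+j+j'\geq1$. The index $j$ is again restricted to at most three values. The contribution is at most $\theta^{-2}\tilde\eta/\ell=\tilde\eta\ell$.

Thus, with probability $1-o(1)$, fewer than $\sqrt\eta\,\ell$ lines are spoiled. A particle of generation $n$ belongs to $\tau$ and has fewer than $\sqrt\eta\,\ell$ descendants in generation $2n_*$ with probability at most $\theta_{n_*}\sqrt\eta\,\ell\,\theta$. Given $\Sigma$, the mean number of such particles is $O(\sqrt\eta)$. Hence every particle in the first $n$ generations of $\tau$ lies on an unspoiled line. By (a), such a line is live.

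Given $\Sigma$, these $n$ generations have $O(\ell)$ particles on average. Each has on average $\lambda(\theta_{n_*/3}-\theta)=o(1/\ell)$ finite side branches of height at least $n_*/3$. We may therefore assume that there are none.

Consider an edge of $G$, other than $e,e'$, that does not join a live particle to its live parent. It arises when a child lands on a live particle whose generation differs from its own by at most one. By (b), no such edge touches the first $n$ generations of $\tau$ or leaves one of their finite side branches. Each of these branches is thus attached by a single edge and has diameter less than $2n_*/3$. Neither the branch nor its attaching edge contributes to $K$.

Conversely, every edge in the first $n$ generations of $\tau_e$ lies on a path formed by $e$ and two live lines of length $2n_*$. It therefore belongs to $K$. ∎

For $e\in K$, let $N_A(e)$ be the set of vertices of $\mathcal B(e,A\ell)$ within Euclidean distance $A^2\xi$ of $e$. These vertices are connected to a path of length $2n_*$, so $N_A(e)\subset S_*$.

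**Proposition 4.3.** *Fix $k$.*

1. *We have $\mathbb P(x\in S_*)\sim\theta$ and $\mathbb P(e\in K)\sim p\theta^2$. Given $e\in K$, the law of $K\cap\mathcal B(e,k\ell)$ is within $o(1)$ in total variation of the law of the first $k\ell$ generations of $\tau_e$ given $\Sigma$.*
2. *Let $F_e$ be uniformly bounded functions of $e$ and $K\cap\mathcal B(e,k\ell)$, vanishing unless $e\in K$ and $e$ lies in a given cube of side $k\xi$. Then $\mathbb E\,|\sum F_e-\mathbb E\sum F_e|=o(\xi^m\ell^{-2})$.*
3. *The proportion of core edges with $|N_A(e)|<\frac12\sqrt A\,\ell^2$ is $o_A(1)$.*

*Proof.* (1) The first assertion follows from Propositions 4.1 and 4.2 with $\nu=1$. For $\nu=2$, the event in Proposition 4.2 has probability $(1-o(1))\theta^2$ and lies in both $\Sigma$ and $\{e\in K\}$. By (4.3), it exhausts both events up to $o(\theta^2)$. In particular, conditioning on either event gives the same law up to $o(1)$.

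(2) We may assume $0\le F_e\le1$. Let $n'=k'\ell$ with $k'$ large. Set $F_e$ to zero when $\mathcal B(e,3n')$ contains more than $\eta^{-1/2}\ell$ core edges. By (1), this changes the sum negligibly in $L^1$. Since $\xi^m\ell^{-2}=\ell/\eta$, pairs with $\operatorname{dist}(e,e')\le2n'$ now contribute negligibly to the second moment.

Any other contributing pair has four disjoint arms of length $n'$. This event has probability at most $p^2\theta_{n'}^4$. It contains the event in Proposition 4.2 for $\nu=4$, which has probability $(1-o(1))p^2\theta^4$ and on which the two neighbourhoods are read from independent trees. The contribution of the pair is therefore at most $\mathbb EF_e\,\mathbb EF_{e'}+o_{k'}(1)p^2\theta^4$. Sum over pairs and let $k'\to\infty$.

(3) Repeat the proof of Proposition 4.1(3) around $e$, with the factor $p\theta_{n/4}^2$ in place of $\theta_{n/4}$. It gives $|\mathcal B(e,A\ell)|\ge\sqrt A\,\ell^2$ outside a proportion $O(A^{-1/2})$ of core edges. By (4.4) and Hoeffding's inequality, the mean number of particles of generation at most $A\ell$ farther than $A^2\xi$ from $e$ is $\lesssim\ell^2e^{CA-cA^3}$. ∎

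### 4.3 Currents on the core

The family tree of a branching random walk with root $o$ is unimodular [2]. Let $\mathcal T$ be the union of its doubly infinite paths. We define means per site on $\mathcal T$ by $\langle\sum_vF(v)\rangle=\mathbb EF(o)$, an edge or path being shared equally by its two ends.

Then $\mathcal T$ has $\lambda\theta^2/2$ edges per site, and seen from a typical edge it is $\tau_e$. By Proposition 4.3(1), the mean per site of a bounded function of the radius-$k\ell$ neighbourhood of an edge is the same in $K$ and in $\mathcal T$, up to $o(\ell^{-2})$.

A *branch point* is a vertex of degree at least 3. A *chain* is a maximal path whose inner vertices have degree 2. For an oriented chain $\gamma$, let $L_\gamma$ be its length, $z_\gamma=\nabla_\gamma x_1$ the increment of the first coordinate, and $\operatorname{diam}\gamma$ its Euclidean diameter.

In $\mathcal T$, the lengths are independent geometric variables of mean $(1-\lambda(1-\theta))^{-1}\simeq\ell$, as in the giant component of a random graph [7]. There are $\simeq\ell^{-3}$ chains per site. The number $Y$ of surviving children of $o$ is Poisson$(\lambda\theta)$, so
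$$\langle\#\text{chains}\rangle-\langle\#\text{branch points}\rangle=\mathbb E\big[(Y/2-1)\mathbf 1_{Y\ge3}\big]=\beta .\tag{4.5}$$

Let $P$ be the lazy walk on branch points with conductances $1/L_\gamma$, and set $w(v)=\sum_{\gamma\ni v}1/L_\gamma$. For an integer $t\ge1$, define
$$\varphi_t=P^tx_1,\qquad J_t(\gamma)=\nabla_\gamma\varphi_t/L_\gamma .$$
A chain of $K$ or $\mathcal T$ is *$(t,A)$-regular* if every chain within $t+1$ steps of it has both end degrees in $[3,A]$, length in $[\ell/A,A\ell]$, and diameter at most $A\xi$. Set $J=J_t$ on regular chains and $J=0$ elsewhere. Its divergence at $v$ is the sum of $J$ over the chains leaving $v$.

**Proposition 4.4.** *On $K$, the current $J$ satisfies*
$$\Big\langle\sum L_\gamma J^2\Big\rangle\le(1+o_t(1))s^2\beta,\qquad \Big\langle\sum Jz_\gamma\Big\rangle\ge(1-o_A(1))s^2\beta,\tag{4.6}$$
$$\xi\Big\langle\sum|\operatorname{div}J|\Big\rangle\le\big(Ct^{-1/2}+o_A(1)\big)s^2\beta,\tag{4.7}$$
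$$\Big\langle\sum_{\gamma\text{ regular}}\Big[(L_\gamma J^2/Q^2)^2+|\ell J/\xi|^{3/2}+e^{c\operatorname{diam}\gamma/\xi}\Big]\Big\rangle\le C\ell^{-3}.\tag{4.8}$$
*The terms $o_A(1)$ are taken at fixed $t$. The term $o_t(1)$ does not depend on $A$, and $c,C$ depend on neither parameter.*

*Proof.* We first work on $\mathcal T$. Define $(\mathsf d\varphi)(\gamma)=\nabla_\gamma\varphi/\sqrt{L_\gamma}$, as an operator from $\ell^2(w)$ to square-summable functions on chains. Then $P=I-\frac12\mathsf d^*\mathsf d$. Both $P$ and $M=I-\frac12\mathsf d\mathsf d^*$ have spectrum in $[0,1]$, and $\mathsf dP=M\mathsf d$. Hence $u_t:=\sqrt{L}\,J_t$ equals $M^tu_0$.

Condition on the tree without its displacements. The variables $u_0(\gamma)=z_\gamma/\sqrt{L_\gamma}$ are then independent and centred, with variance $s^2$. Consequently
$$\mathbb E[u_t(\gamma)u_{t'}(\gamma)]=s^2M^{t+t'}(\gamma,\gamma),\qquad \mathbb E\,u_t(\gamma)^4\le3Q^4,$$
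$$\mathbb E(\operatorname{div}J_t(v))^2=s^2\|M^t\mathsf d\mathbf 1_v\|^2\le s^2w(v)/t .$$
The fourth-moment bound holds because $u_t(\gamma)$ is a combination of independent symmetric steps, with squared coefficients summing to at most 1.

By the mass-transport principle [2], $(\mathsf d\mathsf d^*)^j$ and $(\mathsf d^*\mathsf d)^j$ have the same trace per site for every $j\ge1$. Together with (4.5), this gives a form of Foster's identity [10]:
$$\Big\langle\sum_\gamma M^t(\gamma,\gamma)\Big\rangle=\beta+\Big\langle\sum_vP^t(v,v)\Big\rangle .$$

The last term is nonnegative and is $o_t(1)\beta$. Indeed, seen from a branch point, the degrees and the lengths $\varepsilon L_\gamma$ converge in law along our sequence. The limiting network is connected and has infinite total weight $\sum w$, so its return probabilities tend to zero.

We also have $\mathbb EL_\gamma^{-3/4}\lesssim\ell^{-3/4}$ and $\mathbb E\sqrt w\lesssim\ell^{-1/2}$, and $\operatorname{diam}\gamma/\xi$ has an exponential tail. This proves (4.6)–(4.8) for $J_t$ on $\mathcal T$.

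For fixed $t$, the proportion of irregular chains is $o_A(1)$. By (4.8) and Hölder's inequality, discarding them produces the stated errors.

Finally, every nonzero term can be spread over the edges of a regular chain, of which there are at least $\ell/A$. After normalization it becomes a bounded function of a neighbourhood of radius $(t+5)A\ell$. The estimates therefore pass to $K$. ∎

## 5 Large-scale structure of the network

Fix $\delta>0$. Let $G'$ be an independent network with parameter $\delta\varepsilon$ in place of $\lambda$. Then $G^+=G\cup G'$ has parameter $\lambda+\delta\varepsilon$. Arms, distances and the core still refer to $G$. Constants may depend on $\delta$.

### 5.1 Good boxes

Let $k$ be a large power of 4 and let $n=k\ell$. Tile $\mathbb Z^m$ by *cells* $I$ of side $\lfloor Q/2\rfloor$, so that any two sites of a cell may be joined by an edge. Group the cells into *boxes* $B$ of side
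$$R=\sqrt k\,\lceil\sqrt\ell\,\rceil\lfloor Q/2\rfloor\simeq Q\sqrt n .$$
The tilings for different $k$ are nested.

Let $\Lambda$ and $\Lambda^*$ be the cubes concentric with $B$, of sides $3R$ and $\kappa R$, where $\kappa$ is a large odd absolute constant. For $x,y\in\Lambda$ and $n\le j<2n$,
$$\mathbb P(\text{the random walk goes from }x\text{ to }y\text{ in }j\text{ steps within }\Lambda^*)\simeq1/|\Lambda|,\tag{5.1}$$
with constants independent of $k$. Without confinement, this is the local limit theorem. Splitting the walk at its midpoint shows that walks leaving $\Lambda^*$ contribute $\lesssim e^{-c\kappa^2}/|\Lambda|$.

Let $S(B)$ be the set of $x\in\Lambda$ such that, in $G$ restricted to $\Lambda^*$, some vertex is at distance $n$ from $x$ and
$$|\mathcal B(x,n)|\ge\sqrt k\,\ell^2,\qquad |\mathcal B(x,12n)|\le A_k\ell^2 .$$
By Markov's inequality, we can choose $A_k$ so that the last condition fails with probability at most $\theta/k$. Then $S(B)\subset S_n$, and
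$$\mathbb P(x\in S_n\setminus S(B))=o_k(1)\,\theta\qquad(x\in\Lambda).\tag{5.2}$$

To see this, by Propositions 4.1 and 4.2 it suffices to find a line of $\tau$ that stays in $\Lambda^*$ for $n$ steps. For any fixed $j$, with probability $1-o_k(1)$ there are $j$ distinct lines of $\tau$ at generation $\sqrt k\,\ell$ that have stayed within distance $R$ of $x$. Each then remains in $\Lambda^*$, independently, with probability at least $1/2$. Letting $j\to\infty$ proves (5.2).

A path $\omega$ of $G$ is *clean* if no two of its vertices are joined in $G$ by a path of length at most $2n$ that is edge-disjoint from $\omega$. Give the weight $n^{-1}(pV)^{-|\omega|}$ to every oriented clean path in $\Lambda^*$ with $n\le|\omega|<2n$ and both ends in $\Lambda$.

Let $W(x)$ be the weight of the paths starting at $x$, and let $\Pi(U,U')$ be the weight of those from $U$ to $U'$. Let $\bar\Pi(U,U')$ be the probability (5.1), averaged over $j$ and summed over $x\in U$ and $y\in U'$.

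**Proposition 5.1.** *We have $\mathbb EW(x)^2\le C\ell$, with $C$ independent of $k$. For fixed $k$,*
$$\mathbb E\sum_{I,I'\subset\Lambda}|\Pi(I,I')-\bar\Pi(I,I')|=o(|\Lambda|).$$

*Proof.* Two weighted paths intersect in at most one segment, since they are clean. If both start at $x$, this is an initial segment, of length $i$ say. Hence $\mathbb EW(x)^2\le\sum_{i\ge0}(pV)^{-i}\lesssim\ell$.

A random walk of fewer than $2n$ steps intersects itself, or fails to be clean when added to $G$, with probability at most
$$\sum_{i<i'<2n}\ \sum_{0\le j\le2n}\lambda^jD_{i'-i+j}(0)\le\tilde\eta .$$
Thus $\mathbb E\Pi\le\bar\Pi$ and $\sum_{I,I'}(\bar\Pi-\mathbb E\Pi)\le\tilde\eta|\Lambda|$.

In $\sum_{I,I'}\mathbb E\Pi(I,I')^2$, edge-disjoint pairs of paths contribute at most $\sum\bar\Pi^2$. Any other pair consists of a common segment and four legs. The two initial legs end in a common cell, and so do the two final legs. Given the segment, two random-walk legs of lengths $i,i'$ do so with probability $\lesssim(1+i+i')^{-m/2}$. This holds whichever way the segment is traversed. These pairs therefore contribute
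$$\lesssim|\Lambda^*|\,n^{-2}\,n\Big(\sum_{i,i'<2n}(1+i+i')^{-m/2}\Big)^2\lesssim Q^mn^{3-m/2}\le\tilde\eta\,Q^{2m}.$$

Since $\bar\Pi(I,I')\lesssim Q^{2m}/|\Lambda|$, we obtain $\mathbb E\sum(\Pi-\bar\Pi)^2\le\tilde\eta\,Q^{2m}$. The Cauchy–Schwarz inequality concludes the proof. ∎

For a function $h$, let $\mu_B$ be its lower median on $S(B)$, or its value at a fixed corner of $B$ if $S(B)$ is empty. Set
$$E_B=\frac{\ell^4}{|\Lambda|}\sum_{e\in G^+,\ e\subset\Lambda^*}(\nabla_eh)^2 .$$
A box $B$ is *$(\alpha,T)$-good* if the following two conditions hold:

- (G1) $|S(B)\cap S(B')\cap B|\ge(1-\alpha)\theta|B|$ for every adjacent box $B'$;
- (G2) for every function $h$, at most $\alpha\theta|B|$ points of $S(B)$ satisfy $|h-\mu_B|>T\sqrt{E_B}$.

**Proposition 5.2.** *For every $\alpha\in(0,1)$ and all large $k$, there is $T$ such that a box is $(\alpha,T)$-good with probability at least $1-\alpha$.*

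*Proof.* Write $S=S(B)$ and $\alpha'=3^{-m}\alpha/4$. For $X\subset\Lambda$, let $[X]=|X|/(\theta|\Lambda|)$. Let $\rho>0$ be small, depending only on $\alpha$.

Apply Markov's inequality to (5.2) and Propositions 4.1, 4.3(1) and 5.1. For large $k$, with probability at least $1-\alpha/2$, condition (G1) holds, together with
$$\sum_xW(x)^2\lesssim\frac{\ell|\Lambda|}{\alpha},\qquad \sum_{I,I'}|\Pi-\bar\Pi|=o(|\Lambda|),\qquad |S_{n/2}\cap\Lambda^*|\lesssim\frac{|\Lambda|}{\alpha\ell},$$
$$\sum_{I\subset\Lambda}\big||S_n\cap I|-\theta|I|\big|+|(S_n\cap\Lambda)\setminus S|\le\rho\,\theta|\Lambda| .\tag{5.3}$$
Fix such a graph $G$. Distances in this proof are measured within $\Lambda^*$.

*Step 1: separated populations share many cells.* Let $Y,Y'\subset S$ be disjoint, with $[Y],[Y']\ge\alpha'$ and $[S\setminus(Y\cup Y')]\le\rho$. Suppose that no weighted path joins them. We claim that
$$\sum_I|Y\cap I|\,|Y'\cap I|\ge\rho\,\theta^2|I|\,|\Lambda| .\tag{5.4}$$

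Suppose not. Let $U$ be the union of the cells of $\Lambda$ in which $|Y\cap I|\ge|Y'\cap I|$, let $U'=\Lambda\setminus U$, and set
$$X=(S_n\cap\Lambda)\setminus\big((Y\cap U)\cup(Y'\cap U')\big).$$
In a cell where the larger of the two counts is at least $\theta|I|/4$, the smaller is at most $4/(\theta|I|)$ times their product. In any other cell, the smaller is at most half of the deficit $\theta|I|-|(Y\cup Y')\cap I|$. By (5.3), the positive deficits sum to at most $2\rho\theta|\Lambda|$.

It follows that $[X]\le7\rho$. Using (5.3) again, $|U|,|U'|\ge(\alpha'-8\rho)|\Lambda|$, and so $\Pi(U,U')\gtrsim\alpha'^2|\Lambda|$ by (5.1).

On the other hand, every weighted path from $U$ to $U'$ has an end in $X$. Hence
$$\Pi(U,U')\le2\sum_{x\in X}W(x)\lesssim(\rho/\alpha)^{1/2}|\Lambda| .$$
For small $\rho$ this is a contradiction. None of these constants depends on $k$.

*Step 2: sprinkling.* We adapt the argument of Ajtai, Komlós and Szemerédi [1]. Choose a maximal set of *centres* in $S$ with mutual distances greater than $2n$. Assign each point of $S$ to a centre within distance $2n$. This partitions $S$ into *pieces*.

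The balls of radius $n$ around the centres are disjoint and lie in $S_{n/2}\cap\Lambda^*$. There are thus $\lesssim|\Lambda|\ell^{-3}/(\alpha\sqrt k)$ pieces.

If two disjoint unions of pieces satisfy (5.4), the number of edges of $G'$ between them is binomial with mean $\gtrsim\delta\rho|\Lambda|\ell^{-3}$. Note that $|\Lambda|\ell^{-3}\to\infty$. For large $k$, Chernoff's bound and a union bound over the at most $3^{\#\text{pieces}}$ pairs show the following, with probability $1-o(1)$: every such pair is joined by at least $c\delta\rho|\Lambda|\ell^{-3}$ edges of $G'$. Assume that this holds.

*Step 3: verification of (G2).* Fix $h$. For a piece $P_i$ with centre $c_i$, let $b_i$ be the maximum of $|h-h(c_i)|$ on $\mathcal B(c_i,4n)$. Then $b_i^2$ is at most $4n$ times the energy in that ball. The pieces whose balls contain a given edge have at most $A_k\ell^2$ points in total. Therefore
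$$\sum_i|P_i|\,b_i^2\le4kA_kE_B|\Lambda|/\ell .$$
Let $a>T_1\sqrt{E_B}$, and call a piece *light* if $b_i\le a$. If $T_1$ is large, the union $X_0$ of the other pieces satisfies $[X_0]\le\rho/2$.

Let $j=\lceil4/\rho\rceil$, and suppose that $[\{x\in S:h(x)>\mu_B+(4j+2)a\}]\ge2\alpha'$. Divide $(\mu_B+a,\mu_B+(4j+1)a]$ into $j$ intervals of length $4a$. For one of them, the pieces with $h(c_i)$ in that interval have at most $\rho\theta|\Lambda|/2$ points. Let $Y$ and $Y'$ be the unions of the light pieces with $h(c_i)$ respectively below and above it.

Apart from points of $X_0$, the set $Y$ contains $S\cap\{h\le\mu_B\}$ and $Y'$ contains $S\cap\{h>\mu_B+(4j+2)a\}$. A weighted path starting in $P_i$ stays in $\mathcal B(c_i,4n)$, so none joins $Y$ to $Y'$.

Steps 1 and 2 now provide $c\delta\rho|\Lambda|\ell^{-3}$ edges on which $|\nabla h|\ge2a$. Hence $E_B\ge c\delta\rho\,a^2$, which is false if $T_1$ is large. The lower tail is treated in the same way. Letting $a$ decrease to $T_1\sqrt{E_B}$ gives (G2). ∎

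### 5.2 The coarse-grained potential

Adjacent good boxes with $\alpha<1/3$ share a point that is exceptional for neither of them in (G2). Thus
$$|\mu_B-\mu_{B'}|\le T\big(\sqrt{E_B}+\sqrt{E_{B'}}\big).\tag{5.5}$$

The good boxes form a stationary percolation process whose range of dependence, measured in boxes, is an absolute constant. Since $m\ge2$, the standard Peierls argument (see, e.g., [3]) gives the following when $\alpha$ is small enough.

- There is a unique infinite cluster of good boxes, and its density tends to 1 as $\alpha\to0$.
- Let $\hat B$ be the box of this cluster closest to $B$, with ties broken lexicographically. For every $B'$ adjacent to $B$, the boxes $\hat B$ and $\hat B'$ are joined by good boxes within a distance $\varrho_B$ of $B$. All moments of $\varrho_B$, measured in boxes, are uniformly bounded.

**Proposition 5.3.** *We have $\theta_{G^+}\ge(1-o(1))\theta$.*

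*Proof.* Let $h$ take a different constant value on each component of $G^+$. Then $E_B=0$. By (5.5), (G1) and (G2), a single component contains $(1-2\alpha)\theta|B|$ points of every box in the infinite good cluster. Let $\alpha\to0$. ∎

Now fix a sufficiently small $\alpha_0\le1/8$, and a corresponding $k_0$ with $\theta_{k_0\ell}\le1.1\,\theta$. From here on, boxes refer to $k_0$, so that $R\simeq\xi$. For $i\in\mathbb Z^m$, we write $B+i$ for the translate of $B$ by $Ri$. Define $H(B)=\mu_{\hat B}$, and regard $H$ as a function on $\mathbb Z^m$ that is constant on boxes.

**Proposition 5.4.** *Let $h$ be admissible for $G^+$, with $\mathcal E_{G^+}(h)\le s^2\beta$. Uniformly in $h$,*
$$\mathbb E[H(B+i)-H(B)]=R\,i_1,\qquad \|H(B+i)-H(B)\|_{L^{3/2}}\lesssim|i|\,\xi .\tag{5.6}$$
*Moreover, for fixed $A$, the proportion of core edges $e$ with $\max_{N_A(e)}|h-H|>T\xi$ is $o_T(1)$.*

*Proof.* We have $\mathbb EE_B\lesssim\xi^2$. For adjacent boxes, (5.5) and Hölder's inequality give
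$$\|H(B)-H(B')\|_{L^{3/2}}\lesssim\sum_{i}(\mathbb EE_{B+i})^{1/2}\,\mathbb P(\varrho_B\ge|i|)^{1/6}\lesssim\xi .$$
The field $H-x_1$ is integrable and stationary under translations of the boxes. This proves (5.6).

We next show that $|h-H|\le T\xi$ outside a proportion $o_T(1)$ of $S_*$. By Propositions 4.1(2) and 4.3(1), we have $|(S_{k_0\ell}\setminus S_*)\cap B|\le\theta|B|/4$ with probability $1-o(1)$. On this event, a good box contains at least $\theta|B|/2$ points of $S_*$ with $|h-\mu_B|\le C\sqrt{E_B}$.

Given $\alpha>0$, choose $\varrho$ with $\mathbb P(\varrho_B>\varrho)\le\alpha$. Take a box $B^+$ at a much larger scale $k_1$, with tripled box $\Lambda^+$. Call a point of $S_*\cap\Lambda^+$ *deviant* if $|h-\mu_{B^+}|>T_1\xi$ there.

Use Proposition 5.2 at scale $k_1$, estimate (5.2), Markov's inequality for $E_{B^+}$, and the concentration of $|S_*\cap\Lambda^+|$. They allow us to choose $k_1$ and $T_1$ so that the mean number of deviant points is at most $\alpha\varrho^{-m}\theta|B^+|$.

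Choose a box $B\subset B^+$ uniformly. With probability $1-O(\alpha)$, we have $\varrho_B\le\varrho$, and every box within distance $\varrho$ of $B$ has three properties:

- it contains fewer than $\theta|B|/2$ deviant points;
- it satisfies the above bound on $S_{k_0\ell}\setminus S_*$;
- its normalized energy $E$ is at most $\varrho^m\xi^2/\alpha$.

Then $\hat B$ contains a point at which $h$ is close to both $\mu_{\hat B}$ and $\mu_{B^+}$. Hence $|H(B)-\mu_{B^+}|\le T_2\xi$, with $T_2$ depending only on $\alpha$. Since $|S_*\cap B|$ is concentrated, $|h-H|\le(T_1+T_2)\xi$ outside a proportion $O(\alpha)$ of $S_*$, as claimed.

Finally, we pass to the core. The sets $N_A(e)$ increase with $A$, so we may take $A$ large. By Proposition 4.3, for a suitable $A'$ all but a proportion $\alpha$ of the core edges satisfy
$$|N_A(e)|\ge\ell^2,\qquad |K\cap\mathcal B(e,3A\ell)|\le A'\ell .$$
Restrict attention to these edges. Any vertex lies in $\mathcal B(e,A\ell)$ for at most $A'\ell$ of them. Therefore
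$$\Big\langle\sum_e(\operatorname{osc}_{N_A(e)}h)^2\Big\rangle\lesssim AA'\ell^2\,\mathcal E_G(h)\lesssim AA'\xi^2\ell^{-2}.$$

For the same reason, the number per site of edges $e$ for which $|h-H|>T\xi$ on all of $N_A(e)$ is at most $(A'\ell/\ell^2)\,o_T(1)\theta=o_T(1)\ell^{-2}$.

By (5.6), the oscillation of $H$ within distance $2A^2\xi$ of a box exceeds $T\xi$ with probability $o_T(1)$. By Proposition 4.3(2), such boxes carry a proportion $o_T(1)$ of the core.

Together, these three estimates give $\max_{N_A(e)}|h-H|\le3T\xi$ outside a proportion $\alpha+o_T(1)$ of the core edges. ∎

## 6 The effective conductivity

We write $[u]_b=\max(-b,\min(u,b))$.

**Proposition 6.1.** *We have $\sigma_G\le(1+o(1))s^2\beta$.*

*Proof.* Let $J^*$ be the component of $\nabla x_1$ orthogonal to the gradients of bounded stationary fields, for the scalar product associated with (3.1). Its energy is $\sigma_G$. It has zero divergence, and zero circulation around every cycle.

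Following the current, we see that every edge with $J^*\ne0$ lies on a doubly infinite path, and so belongs to $K$. Suppose that $h-x_1$ is stationary and has bounded gradient on $K$. Truncation and summation by parts give $\sigma_G=\langle\sum J^*\nabla h\rangle$. Hence
$$\sigma_G\le\Big\langle\sum_{e\in K}(\nabla_eh)^2\Big\rangle .\tag{6.1}$$
Here $h$ may depend on additional randomness.

We first construct a potential with small gradient on every edge. Mark the sites independently with probability $\ell^{-2}$, let $a=C_1\xi/\ell$, and set
$$h_0(x)=\inf_{y\text{ marked}}\{y_1+a\operatorname{dist}(x,y)\}.$$
On a finite component with no marked site, let $h_0$ be the minimum of the first coordinate. If $C_1$ is large, then
$$\sum_{j,y}\lambda^jD_j(y)\,e^{-(y_1+aj)/\xi}\le\sum_j\big(\lambda e^{1/(2\ell)-C_1/\ell}\big)^j\lesssim\ell .$$
Thus $h_0$ is almost surely finite, and $|\nabla h_0|\le a$.

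By (4.4), the same sum shows that $h_0<x_1-T\xi$ at a proportion at most $Ce^{-T}+o(1)$ of the core edges. By Proposition 4.3(3), $N_A(e)$ contains a marked site with probability $1-o_A(1)$, and then $h_0\le x_1+CA^2\xi$ at $e$. So $|h_0-x_1|\le T\xi$ outside a proportion $o_T(1)$ of the core.

Interpolate $\varphi_t$ linearly along the $(t,A)$-regular chains, and call the other core edges irregular. Let $\zeta(x)$ be the minimum of 1 and $\ell^{-1}$ times the distance in $K$ from $x$ to the irregular edges. Define
$$h=h_0+\zeta\,[\varphi_t-h_0]_{T\xi}.$$

Let $X_1$ be the set of core edges with $\zeta<1$ at an end. Let $X_2$ be the set of regular edges with $|\varphi_t-h_0|>T\xi$ at an end. On a regular edge, $\nabla h$ is a convex combination of $\nabla h_0$ and $\nabla\varphi_t$, plus a term bounded by $T\xi|\nabla\zeta|$. Thus, on $K$,
$$|\nabla h|\le|J|+a\,\mathbf 1_{X_1\cup X_2}+(T\xi/\ell)\,\mathbf 1_{X_1}.$$

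Fix $t$. Comparison with $\mathcal T$ shows that $X_1$ has proportion $o_A(1)$. It also shows that $X_2$ has proportion $o_T(1)$, uniformly in $A$, because $\varphi_t$ is an average of positions at most $t+1$ chains away.

The core has $\simeq\ell^{-2}$ edges per site, and $a^2\ell^{-2}\simeq s^2\beta$. Apply (6.1) and (4.6), and let $A$, then $T$, then $t$ tend to infinity. ∎

**Proposition 6.2.** *We have $\sigma_{G^+}\ge(1-o(1))s^2\beta$, where $\beta=\beta(\lambda)$.*

*Proof.* It suffices to consider admissible $h$ with $\mathcal E_{G^+}(h)\le s^2\beta$. The Cauchy–Schwarz inequality gives
$$\Big\langle\sum J\,\nabla_\gamma h\Big\rangle^2\le\Big\langle\sum L_\gamma J^2\Big\rangle\,\mathcal E_{G^+}(h).\tag{6.2}$$
We shall show that the pairing on the left is at least $s^2\beta$, up to an arbitrarily small relative error.

*Choice of the truncation level.* Fix $\alpha>0$. Let $X$ be the set of regular chains with $|h-H|>T\xi$ at an end. We can choose $T$, independently of $t$ and $A$, so that
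$$\langle\#X\rangle\lesssim\alpha\ell^{-3}.\tag{6.3}$$
Indeed, by comparison with $\mathcal T$ there is $A_0=A_0(\alpha)$ such that at most $\alpha\ell^{-3}$ regular chains per site have length outside $[\ell/A_0,A_0\ell]$ or diameter above $A_0\xi$. Any other chain of $X$ has at least $\ell/A_0$ edges $e$, and its ends lie in $N_{A_0}(e)$ for each of them. Proposition 5.4 then gives (6.3).

*Currents between boxes.* Let $\Phi_i(B)$ and $\Psi_i(B)$ be the sums of $J$ and of $|J|$ over the oriented chains from $B$ to $B+i$, divided by $|B|\xi\ell^{-4}$. For fixed $A$, only a bounded number of values of $i$ occur. By (4.8), $\mathbb E\Psi_i\lesssim e^{-c|i|}$. By Proposition 4.3(2), both sums differ from their means by $o(1)$ in $L^1$.

Erase $J$ between $B$ and $B+i$ whenever $\Psi_i(B)>\mathbb E\Psi_i+\varepsilon'$, where $\varepsilon'\to0$ sufficiently slowly. This removes $o(\xi\ell^{-4})$ from $\langle\sum|J|\rangle$, so (4.6)–(4.8) remain valid. After this change,
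$$\Psi_i\le Ce^{-c|i|}+o(1)\ \text{ surely},\qquad \|\Phi_i-\mathbb E\Phi_i\|_{L^3}\to0.\tag{6.4}$$

Write $h=H+\chi+\chi'$, where $\chi=[h-H]_{T\xi}$. We treat the three terms separately.

*The term $H$.* By (5.6), (6.4) and Hölder's inequality,
$$\Big\langle\sum J\,\nabla_\gamma H\Big\rangle=\tfrac12\xi\ell^{-4}\sum_iR\,i_1\,\mathbb E\Phi_i+o(s^2\beta).$$
The main term is the pairing of $J$ with the gradient of the first coordinate of the box centres. That function differs from $x_1$ by at most $R\simeq\xi$. Summation by parts, (4.6) and (4.7) therefore give
$$\Big\langle\sum J\,\nabla_\gamma H\Big\rangle\ge\big(1-Ct^{-1/2}-o_A(1)\big)s^2\beta .$$

*The term $\chi$.* Summation by parts and (4.7) bound its contribution by $T(Ct^{-1/2}+o_A(1))s^2\beta$.

*The term $\chi'$.* We have $|\nabla_\gamma\chi'|\le(|\nabla_\gamma h|+|\nabla_\gamma H|)\mathbf 1_X$. By (4.8), (6.3) and the Cauchy–Schwarz inequality,
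$$\Big\langle\sum_X|J|\,|\nabla_\gamma h|\Big\rangle\lesssim\alpha^{1/4}s^2\beta .$$
Let $\Psi_i^X$ be the part of $\Psi_i$ coming from $X$. By (4.8) and (6.3), $\mathbb E\Psi_i^X\lesssim\alpha^{1/3}$. Together with (6.4), this gives $\|\Psi_i^X\|_{L^3}\lesssim e^{-c|i|}\alpha^{1/9}+o(1)$. Hence, by (5.6),
$$\Big\langle\sum_X|J|\,|\nabla_\gamma H|\Big\rangle\lesssim\big(\alpha^{1/9}+o(1)\big)s^2\beta .$$

Insert these estimates and (4.6) into (6.2). Let $A\to\infty$, then $t\to\infty$, and finally $\alpha\to0$. ∎

We now return to the definition $\lambda=pV$ and state the main result.

**Theorem 6.3.** *Let $m\in\{2,3\}$. For every $\delta>0$ there is $C_\delta$ such that, whenever*
$$Q\ge C_\delta\qquad\text{and}\qquad 1+C_\delta Q^{1-m}\le\lambda\le V,$$
*the conductivity and the density of the infinite cluster satisfy*
$$\left|\frac{\sigma_G}{s^2\beta(\lambda)}-1\right|\le\delta,\qquad \left|\frac{\theta_G}{\theta(\lambda)}-1\right|\le\delta .$$

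*Proof.* It suffices to show that both ratios tend to 1 along every sequence with $Q\to\infty$ and $(\lambda-1)Q^{m-1}\to\infty$, for which $\lambda$ converges in $[1,\infty]$.

Suppose that the limit is finite. The change of parameter made in Section 3 alters $\beta$ and $\theta$ by factors $1+o(1)$. The upper bounds follow from Propositions 6.1 and 4.1(1).

For the lower bounds, represent the given network as $G^+$, starting from the parameter $1+(\lambda-1)/(1+\delta')$. Apply Propositions 6.2 and 5.3. The values of $\beta$ and $\theta$ at the two parameters differ by factors $1+O(\delta')$, and $\delta'$ is arbitrary.

Suppose now that $\lambda\to\infty$, so that $\beta\sim\lambda/2$ and $\theta\to1$. Taking $h=x_1$ gives $\sigma_G\le s^2\lambda/2$. Fix a large $\lambda_0$, and colour the edges independently and uniformly with $j=\lfloor\lambda/\lambda_0\rfloor$ colours. Each colour class is a network of parameter $\lambda/j\to\lambda_0$.

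By (3.1) and Jensen's inequality, $\sigma_G$ is at least the sum of their conductivities. The first case then gives
$$\sigma_G\ge(1-o(1))\,s^2\lambda\,\beta(\lambda_0)/\lambda_0,\qquad \theta_G\ge\theta(\lambda_0)-o(1).$$
Let $\lambda_0\to\infty$. ∎

## 7 Macroscopic dynamics

Place $N$ neurons at the points $x_i$ of the periodic lattice of mesh $\Delta x=N^{-1/m}$ in $[0,1]^m$. Connect them by the rule of Section 3, with $Q$ and $p$ fixed. For $d>0$, consider
$$\dot v_i=f(v_i,r_i)+\frac{d}{\Delta x^2}\sum_{j\sim i}(v_j-v_i),\qquad \dot r_i=g(v_i,r_i),\tag{7.1}$$
with initial values sampled from continuous periodic functions $v^0,r^0$. Let $\mathcal C_N$ be the set of neurons in components of size at least $\log N$, and set
$$\|u\|_N=\mathbb E\,N^{-1}\sum_{i\in\mathcal C_N}|u_i| .$$

We use the following case of Faggionato's homogenization theorem [8, Theorem 4.4]. Suppose $\theta_G>0$, and let $\psi$ be continuous with compact support in $\mathbb R^m$. For almost every $G$, the diffusively rescaled semigroup of the unit-rate walk on the infinite cluster, applied to $\psi$, converges in $L^2$ of the rescaled cluster to $e^{tD\Delta}\psi$.

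Here $D=\sigma_G/\theta_G$. Indeed, finite components contribute nothing to (3.1), and the lattice symmetries make the homogenized matrix scalar.

**Theorem 7.1.** *Let $m\in\{2,3\}$ and $\delta\in(0,1)$. There is $C_\delta$ such that the following holds whenever $Q\ge C_\delta$ and $1+C_\delta Q^{1-m}\le\lambda\le V$. Set $d^*=d\,\sigma_G/\theta_G$, and let $(v,r)$ be the periodic solution of*
$$\frac{\partial v}{\partial t}=f(v,r)+d^*\Delta v,\qquad \frac{\partial r}{\partial t}=g(v,r)\tag{7.2}$$
*with data $(v^0,r^0)$. Then, for every $t\ge0$,*
$$\|v_i(t)-v(x_i,t)\|_N+\|r_i(t)-r(x_i,t)\|_N\to0\qquad\text{as }N\to\infty,$$
*and*
$$1-\delta\le\frac{d^*}{\tfrac12\,d\,s^2\,\big(\lambda(2-\theta)-2\big)}\le1+\delta .\tag{7.3}$$

*Proof.* Estimate (7.3) and the positivity of $\theta_G$ follow from Theorem 6.3.

Let $P_t^N$ be the semigroup generated by the coupling in (7.1). It is symmetric and contracts $\|\cdot\|_N$. By the forward–backward martingale decomposition of a stationary reversible walk (see [6]), the maximal displacement up to time $t$ has fourth moment at most $Ct^2+o(1)$. The constant may depend on $Q$ and $d$.

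Let $\psi$ be supported in a ball of radius $1/8$, and identify the periodic network with $G$ on the concentric ball of radius $1/3$. There, $\mathcal C_N$ and the infinite cluster differ on a vanishing proportion of sites. Walks starting in the support of $\psi$ leave the ball of radius $1/4$ before time $t$ with averaged probability at most $Ct^2+o(1)$. The same is true of Brownian motion.

The homogenization theorem and a partition of unity therefore give, for every continuous periodic $\psi$,
$$\limsup_N\|P_t^N\psi-e^{td^*\Delta}\psi\|_N\le Ct^2\|\psi\|_\infty .$$
Apply this $j$ times with step $t/j$ and let $j\to\infty$. The left-hand side is then zero.

The solutions of (7.1) and (7.2) stay in a common invariant rectangle, on which $f$ and $g$ are Lipschitz continuous. Subtract their Duhamel formulas. The terms containing $P^N-e^{td^*\Delta}$ act on the continuous solution and vanish by dominated convergence. The upper limit $\Xi(t)$ of the error thus satisfies $\Xi(t)\le C\int_0^t\Xi$, and so it is zero. ∎

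**Remark 7.2.**

i) The number $\lambda(2-\theta)$ is the mean degree in the giant component of an Erdős–Rényi graph. Thus (7.3) says that two junctions per connected neuron are lost to diffusion. For $\lambda=3$, the factor $\lambda(2-\theta)-2$ is about $1.18$, whereas a Taylor expansion gives 3.

ii) For $Q^{1-m}\ll\lambda-1\ll1$, we obtain
$$\sigma_G\sim\tfrac23s^2(\lambda-1)^3,\qquad d^*\sim\tfrac13\,d\,s^2(\lambda-1)^2.$$
Speeds of travelling pulses of (7.2) on the whole space scale as $\sqrt{d^*}$. In this range they are therefore asymptotically proportional to $\lambda-1$.

iii) For the maximum norm, there is $c>0$ such that $G$ has no infinite cluster when $\lambda<1+cQ^{1-m}$ [11, Theorem 1.5]. Then $\sigma_G=0$, although $\beta>0$ for $\lambda>1$. The exponent in the hypothesis of Theorem 6.3 therefore cannot be improved.

## 8 Conclusions

For independent bidirectional junctions of large range, in dimensions two and three, the diffusion coefficient of the continuum limit is asymptotically given by the explicit formula (7.3). The formula holds from the fully connected network down to a constant multiple of the scale $Q^{1-m}$ above mean degree 1. Its value comes from counting loops. It applies on large scales because a small number of additional junctions prevents a potential of low energy from separating two populations of neurons in the same region.

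The results do not give the critical exponent at fixed $Q$, and in Theorem 7.1 the number of neurons tends to infinity before the range does. The simulation in [5] has short range and removes connections one direction at a time, so it also lies outside our assumptions.
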